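\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Best ROC Curve without Overfitting:\\ Sharp Rates for Binary Classification\\ with Categorical Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intrinsic limit determination (ILD) algorithm finds the best ROC curve on a given dataset with categorical features, but this curve overfits. This paper determines how accurately the best ROC curve of the underlying population, and the area under it (AUC), can be recovered. Suppose that there are $k$ feature combinations and $n$ observations in the smaller class, and let $\eps=\min\{1,\sqrt{k/(n\log k)}\}$. Let $\kappa$ bound the fraction of the population whose posterior probabilities lie within $\eps$ of any one value. The minimax error is of order $\kappa\eps+n^{-1/2}$ for the maximal AUC and of order $\kappa^{1/3}\eps$ for the whole curve. This holds for every $k$, all class sizes and, up to a constant factor, every possible $\kappa$. One algorithm attains both rates without knowing $\kappa$. The ILD algorithm is shown to be suboptimal, by a factor that can be as large as $\log k$.
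\end{abstract}

\section{Introduction}

Before investing in a better classifier, one would like to know how well any classifier could do with the available features. For categorical features, Michelucci, Sperti, Piga, Venturini and Deriu \cite{ild} group the observations into $k$ buckets, one for each combination of feature values. Their ILD Theorem states that sorting the buckets by their class ratio gives the ROC curve of largest AUC on the dataset. This is a finite form of the Neyman--Pearson lemma; related dataset bounds are given in \cite{jing}. The limit found in this way includes what a model gains by memorising the labels. If every bucket holds a single observation it equals $1$, even when the labels are pure noise. Finding the best AUC in the absence of overfitting is left open in \cite{ild}. Here that question is read as one about the population from which the data are drawn.

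The closest results concern the Bayes error, which for equal priors is an affine function of the $L_1$ distance between the classes. Valiant and Valiant \cite{vv} showed that this distance can be estimated to a fixed accuracy from about $k/\log k$ observations, by recovering the unlabelled histogram of the pair of distributions. Jiao, Han and Weissman \cite{jhw} found the minimax rate $\sqrt{k/(n\log n)}$ when $n\gtrsim k/\log k$ and $\log n\lesssim\log k$; see also \cite{jhfw}. These works lead one to expect a logarithmic gain for the AUC as well. The AUC, however, is a sum over \emph{pairs} of buckets, and lower bounds for one distance do not determine its rate. Other work on the optimal ROC curve assumes that likelihood ratios or soft labels are observed \cite{hk,ushio}, or gives variational lower bounds on the maximal AUC \cite{liu}. Margin conditions, which limit the mass of nearly tied posteriors, are known to speed up the learning of a ranking rule \cite{clv,cr}. That task is different from estimating the optimal value.

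This paper makes three contributions. First, it gives an algorithm that estimates the maximal AUC and the whole optimal ROC curve, with an error bound for each individual population. The bound depends on the population through one number, the \emph{tie index}, which the algorithm does not need to know. Second, it proves matching lower bounds at every level of the tie index, with no relation imposed between $k$ and the class sizes. In the worst case both problems have the rate $\eps=\min\{1,\sqrt{k/(n\log k)}\}$. When the posteriors are well spread and $\eps\ge1/k$, the two rates separate: they are $\eps^2+n^{-1/2}$ for the AUC and $\eps^{4/3}$ for the curve and for the Bayes error. Third, it bounds the optimism of the ILD algorithm from below. To our knowledge, the lower bound for the AUC is new even in the worst case, as are both rates for smaller tie indices.

The algorithm combines two classical tools. The Poisson mixture representation of the noncentral chi-square law \cite{jkb} turns bucket counts exactly into Gaussian observations, up to sign. A deconvolution kernel \cite{sc} then removes the noise. This replaces the case-by-case polynomial approximation of \cite{jhw}. Trigonometric approximation of a nonsmooth functional, and lower bounds from two nearly indistinguishable priors, go back to \cite{lns}; see also \cite{cl,wy}. Our priors differ only at high frequencies, as in lower bounds for deconvolution \cite{fan}.

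Section \ref{sec:notation} fixes the notation, and Section \ref{sec:framework} defines the quantities to be estimated. Section \ref{sec:alg} gives the algorithm and the main theorem, whose lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:comparison} contains the comparison with the ILD algorithm, and Section \ref{sec:concl} concludes.

\section{Notation and Sampling Model}
\label{sec:notation}

The buckets are numbered $1,\dots,k$, with $k\ge2$. This number is called $N_B$ in \cite{ild}.

\begin{definition}
A \emph{population} is a pair $(p,q)$ of probability vectors on the buckets, for class 0 and class 1 respectively. The \emph{weight} and the \emph{posterior} of bucket $j$, both taken under equal priors, are
\[
w_j=\frac{p_j+q_j}{2},\qquad \eta_j=\frac{q_j}{p_j+q_j},
\]
with $\eta_j=0$ if $w_j=0$.
\end{definition}

\begin{definition}
A \emph{dataset} consists of $n_0\ge1$ draws from $p$ and $n_1\ge1$ draws from $q$, all independent. With $n=\min\{n_0,n_1\}$, its \emph{resolution} is
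\[
\eps=\min\Big\{1,\sqrt{\frac{k}{n\log k}}\Big\}.
\]
\end{definition}

A sample with random labels has this form conditionally on the labels. Logarithms are natural, $z_+=\max\{z,0\}$, and $\br u=1+|u|$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. Estimators may be randomised.

\section{Mathematical Framework}
\label{sec:framework}

\subsection{Optimal ROC curve and maximal AUC}

Start at $(0,0)$ and add the vectors $(p_j,q_j)$ in decreasing order of $\eta_j$. The resulting concave polygon $\mathcal C=\mathcal C(p,q)$ is the optimal ROC curve of the population. Its AUC is (compare \cite{clv})
\begin{equation}\label{eq:auc}
A=A(p,q)=\frac12+\frac14\sum_{i\ne j}|p_iq_j-p_jq_i|.
\end{equation}
Indeed, in any ordering, bucket $j$ contributes $p_jq_j/2$ to the area, and a pair $\{i,j\}$ contributes either $p_iq_j$ or $p_jq_i$. Sorting by $\eta_j$ selects the larger value for every pair.

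The ILD algorithm returns $\mathcal C(\bar p,\bar q)$ and $A^{\rm ILD}=A(\bar p,\bar q)$, where $\bar p,\bar q$ are the empirical frequencies.

\subsection{Bayes error and distance between curves}

For $t\in[0,1]$, let
\begin{equation}\label{eq:H}
H(t)=\max_{(x,y)\in\mathcal C}\{(1-t)y-tx\}=\sum_j\big((1-t)q_j-tp_j\big)_+=\sum_j2w_j(\eta_j-t)_+.
\end{equation}
When class 0 has prior probability $t$, the Bayes error is
\[
B(t)=\sum_j\min\{tp_j,(1-t)q_j\}=1-t-H(t).
\]

For any concave ROC curve $\mathcal C'$, define $H_{\mathcal C'}$ by the maximum in \eqref{eq:H}. Let $\Gamma(\mathcal C')$ be the set of points of $\R^2$ lying weakly below and to the right of some point of $\mathcal C'$. Curves are compared in the L\'evy distance, as in \cite{hk}.

\begin{definition}
The \emph{L\'evy distance} $d(\mathcal C',\mathcal C'')$ is the least $\rho\ge0$ such that each of $\Gamma(\mathcal C')$ and $\Gamma(\mathcal C'')$, translated by $(\rho,-\rho)$, is contained in the other.
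\end{definition}

The closed convex set $\Gamma(\mathcal C')$ is the intersection of the half-planes $(1-t)y-tx\le H_{\mathcal C'}(t)$, $t\in[0,1]$. The translation lowers each left-hand side by $\rho$. Hence
\begin{equation}\label{eq:levy}
d(\mathcal C',\mathcal C'')=\sup_{t\in[0,1]}|H_{\mathcal C'}(t)-H_{\mathcal C''}(t)|.
\end{equation}
Estimating the curve is therefore the same as estimating the Bayes error for all priors at once.

\subsection{Tie index}

\begin{definition}
The \emph{tie index} of a population at resolution $\eps$ is
\[
\tau=\tau(p,q)=\sup_{t\in\R}\sum_jw_j\one\{|\eta_j-t|\le\eps\}.
\]
The set of populations with $\tau\le\kappa$ is denoted by $\mathcal P_\kappa$.
\end{definition}

The condition $\tau\le\kappa$ is a one-scale version of the uniform margin condition of \cite{cr}. It puts no lower bound on the weights. Some bucket has weight at least $1/k$, and at most $2/\eps$ intervals of length $2\eps$ are needed to cover $[0,1]$. Thus
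\begin{equation}\label{eq:taurange}
\max\{1/k,\eps/2\}\le\tau\le1.
\end{equation}
In particular, $\mathcal P_1$ contains all populations.

\section{The Deconvolved ILD Algorithm}
\label{sec:alg}

Bucket $j$ is represented by the point $v_j=(\sqrt{p_j},\sqrt{q_j})$. For $x=(x_0,x_1)$ and $y=(y_0,y_1)$ in $\R^2$, put $\eta(x)=x_1^2/|x|^2$, with $\eta(0)=0$, and
\begin{align}
g(x,y)&=x_0^2y_1^2-x_1^2y_0^2=|x|^2|y|^2\big(\eta(y)-\eta(x)\big),\label{eq:g}\\
\ell_t(x)&=(1-t)x_1^2-tx_0^2=|x|^2\big(\eta(x)-t\big).\label{eq:ell}
\end{align}
Then $A=\frac12+\frac14\sum_{i\ne j}|g(v_i,v_j)|$ and $H(t)=\sum_j\ell_t(v_j)_+$.

Fix once and for all a real, smooth, radial function $\psi$ on $\R^2$ that equals $1$ near the origin and vanishes for $|\zeta|\ge1/4$. Define
\[
h=\frac1{\sqrt{n\log k}},\qquad
K(u)=\int\psi(\zeta)e^{\mathrm i\zeta\cdot u}\frac{d\zeta}{(2\pi)^2},\qquad
D(u)=\int\psi(\zeta)k^{|\zeta|^2/2}e^{\mathrm i\zeta\cdot u}\frac{d\zeta}{(2\pi)^2}.
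\]
Both kernels are real radial Schwartz functions with integral $1$. All moments of $K$ of positive order vanish. Moreover, $\int u_cD(u)\,du=0$ and $\int u_c^2D(u)\,du=-\log k$ for $c=0,1$.

Algorithm \ref{algo} constructs noisy versions $Y_j$ of the points $v_j$ and computes
\begin{align}
\widehat A_0&=\frac12+\frac14\sum_{i\ne j}\iint|g(Y_i+hu,Y_j+hu')|\,D(u)D(u')\,du\,du',\label{eq:Ahat}\\
\widehat H(t)&=\sum_j\int\ell_t(Y_j+hu)_+\,D(u)\,du.\label{eq:Hhat}
\end{align}
The sums include the empty buckets. A linear program then produces a corrected list of buckets, to which the ILD sorting is applied.

\begin{algorithm}[ht]
\caption{The deconvolved ILD algorithm.}\label{algo}
\textbf{1.} Draw independent $N_0,N_1\sim\Poi(n/2)$. If either exceeds $n$, return $\widehat A=1/2$ and the diagonal as $\widehat{\mathcal C}$\;
\textbf{2.} For $c=0,1$, let $X_{jc}$ be the number of the first $N_c$ observations of class $c$ that fall in bucket $j$\;
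\textbf{3.} Draw independent chi-square variables $Q_{jc}$ with $2X_{jc}+1$ degrees of freedom, and set $Y_j=(\sqrt{Q_{j0}/n},\sqrt{Q_{j1}/n})$\;
\textbf{4.} Let $\widehat A$ be the point of $[1/2,1]$ nearest to $\widehat A_0$\;
\textbf{5.} Put $N=\lceil\sqrt n\rceil$ and $t_l=l/N$ for $0\le l\le N$. With $H_\omega(t)=\sum_l\omega_l(t_l-t)_+$, minimise $\max_l|H_\omega(t_l)-\widehat H(t_l)|$ over $\omega\ge0$ subject to $\sum_l\omega_lt_l=\sum_l\omega_l(1-t_l)=1$\;
\textbf{6.} Return $\widehat A$ and the optimal ROC curve $\widehat{\mathcal C}$ of the population with buckets $(\omega_l(1-t_l),\omega_lt_l)$\;
\end{algorithm}

In the analysis, both samples are extended to infinite sequences and the early return in Step 1 is ignored. By Chebyshev's inequality, this changes the output with probability at most $4/n$. The counts $X_{jc}$ are then independent Poisson variables with means $nv_{jc}^2/2$.

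\subsection{From counts to Gaussian observations}

\begin{lemma}\label{lem:gauss}
The vectors $Y_j$ can be realised together with independent, identically distributed random functions $D_j$ so that
\begin{equation}\label{eq:rep}
\int f(Y_j+hu)D(u)\,du=\int f(v_j+hu)D_j(u)\,du
\end{equation}
for every continuous $f$ of polynomial growth that is even in each coordinate. Furthermore, $\int D_j=1$, $\E D_j(u)=K(u)$, and $M_j=\int|D_j(u)|\br u^4du$ satisfies $\E M_j^2\lesssim k^{1/6}$.
\end{lemma}

\begin{proof}
Let $X\sim\Poi(\lambda)$ and, given $X$, let $Q$ be chi-square with $2X+1$ degrees of freedom. For $s\ge0$,
\[
\E e^{-sQ}=\E(1+2s)^{-X-1/2}=(1+2s)^{-1/2}\exp\Big(-\frac{2\lambda s}{1+2s}\Big).
\]
This is the Laplace transform of the square of a normal variable with mean $\sqrt{2\lambda}$ and variance $1$. So $Y_j$ can be realised as the coordinatewise absolute value of
\[
v_j+n^{-1/2}\xi_j=v_j+h\sqrt{\log k}\,\xi_j,
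\]
with independent standard Gaussian vectors $\xi_j$. Since $f$ and $D$ are even in each coordinate, so is $y\mapsto\int f(y+hu)D(u)\,du$. The absolute values may therefore be dropped, and \eqref{eq:rep} holds with $D_j(u)=D(u-\sqrt{\log k}\,\xi_j)$.

Averaging over $\xi_j$ multiplies the Fourier transform of $D$ by $k^{-|\zeta|^2/2}$, so $\E D_j=K$. The derivatives of $\psi(\zeta)k^{|\zeta|^2/2}$ up to order $8$ are $O(k^{1/32}(1+\log k)^8)$. Integration by parts gives $|D(u)|\lesssim k^{1/32}(1+\log k)^8\br u^{-8}$. Since $\br{u+u'}\le\br u\br{u'}$, it follows that $\E M_j^2\lesssim k^{1/16}(1+\log k)^{20}\lesssim k^{1/6}$.
\end{proof}

\subsection{Effect of perturbing one bucket}

In this subsection $k<n\log k$, so that $\eps=h\sqrt k<1$. Put
\[
a_j=|v_j|+h,\qquad\delta_j=h/a_j,\qquad L(z)=(1+|z|)^{-2}.
\]
The number $\delta_j$ is the scale on which the posterior of bucket $j$ is blurred. Since $a_j^2\le4w_j+2h^2$,
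\begin{equation}\label{eq:asum}
\sum_ja_j^2\le6,\qquad h\sum_ja_j\le\sqrt6\,\eps.
\end{equation}

\begin{lemma}\label{lem:perturb}
If $x=v_j+hu$, then
\[
|x|\le a_j\br u,\qquad\max_{c=0,1}|x_c^2-v_{jc}^2|\le2ha_j\br u^2,\qquad|\eta(x)-\eta_j|\le\delta_j\br u.
\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. The second follows from $|x_c^2-v_{jc}^2|\le h|u|(2|v_j|+h|u|)$. If $x$ and $v_j$ are nonzero, with polar angles $\vartheta$ and $\vartheta'$, then
\[
|\eta(x)-\eta_j|=|\sin^2\vartheta-\sin^2\vartheta'|\le|\sin(\vartheta-\vartheta')|\le\frac{|x-v_j|}{|v_j|}.
\]
Thus $|v_j|\,|\eta(x)-\eta_j|\le h|u|$, which also holds when one of the vectors is zero. Adding $h|\eta(x)-\eta_j|\le h$ gives the third bound.
\end{proof}

The next lemma counts the buckets near a posterior value, first on a common scale and then each on its own scale. The gap between the two bounds is the source of the two different rates.

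\begin{lemma}\label{lem:mass}
For every $t\in\R$ and $\rho>0$,
\begin{align}
\sum_ja_j^2L\Big(\frac{\eta_j-t}{\rho}\Big)&\le8\tau\Big(1+\frac\rho\eps\Big),\label{eq:mass1}\\
\sum_ja_j^2L\Big(\frac{\eta_j-t}{\delta_j}\Big)&\le17\tau^{2/3}.\label{eq:mass2}
\end{align}
\end{lemma}

\begin{proof}
An interval of length $2\rho$ is covered by at most $1+\rho/\eps$ intervals of length $2\eps$. Together with \eqref{eq:taurange}, this gives
\[
\sum_ja_j^2\one\{|\eta_j-t|\le\rho\}\le4\tau(1+\rho/\eps)+2\eps^2\le8\tau(1+\rho/\eps).
\]
Now $L(z)=\int_0^\infty\one\{|z|\le y\}\,2(1+y)^{-3}dy$, and $2(1+y)^{-3}$ is a probability density of mean $1$. This proves \eqref{eq:mass1}.

For \eqref{eq:mass2}, take $\rho=\eps\tau^{-1/3}$. By \eqref{eq:mass1}, the buckets with $\delta_j\le\rho$ contribute at most $16\tau^{2/3}$. The others have $a_j<h/\rho$ and contribute at most $kh^2/\rho^2=\tau^{2/3}$.
\end{proof}

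\subsection{Population ILD Theorem}

\begin{theorem}[Population ILD Theorem]\label{thm:main}
There are universal constants $c,C,C_0>0$ such that the following hold for all $k\ge2$ and $n_0,n_1\ge1$.

\emph{(a)} For every population, with $\tau=\tau(p,q)$, Algorithm \ref{algo} satisfies
\[
\E|\widehat A-A|\le C\big(\tau\eps+n^{-1/2}\big),\qquad\E\,d(\widehat{\mathcal C},\mathcal C)\le C\tau^{1/3}\eps.
\]

\emph{(b)} Suppose that
\begin{equation}\label{eq:adm}
\min\big\{1,\,C_0\max\{\eps,1/k\}\big\}\le\kappa\le1.
\end{equation}
Then all estimators $\widetilde A$ and $\widetilde B$ satisfy
\[
\sup_{\mathcal P_\kappa}\E|\widetilde A-A|\ge c\big(\kappa\eps+n^{-1/2}\big),\qquad
\sup_{\mathcal P_\kappa}\E|\widetilde B-B(1/2)|\ge c\kappa^{1/3}\eps,
\]
even if they are given the distribution of the class with the larger sample.
\end{theorem}

By \eqref{eq:levy}, the last bound also applies to every estimator of the curve. Hence the minimax risks over $\mathcal P_\kappa$ are of order
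\[
\kappa\eps+n^{-1/2}\quad\text{for the maximal AUC},\qquad
\kappa^{1/3}\eps\quad\text{for the optimal ROC curve}.
\]
By \eqref{eq:taurange}, the range \eqref{eq:adm} covers all possible tie indices up to a constant factor.

\begin{proof}[Proof of part (a)]
Both losses are at most $1$. If $\eps=1$, then $\tau=1$ and there is nothing to prove. Assume $\eps=h\sqrt k<1$. Since $\tau\ge1/k$,
\begin{equation}\label{eq:slack}
n^{-1/2}\lesssim hk^{1/6}=\eps k^{-1/3}\le\tau^{1/3}\eps.
\end{equation}
The probability of the early return is therefore absorbed by both bounds.

\medskip\noindent\emph{Step 1: decomposition of the AUC estimator.}
It suffices to treat $\widehat A_0$, since $A\in[1/2,1]$. Let $s_{ij}=\sign(\eta_j-\eta_i)$, with $\sign0=0$, and put
\[
R_{ij}(u,u')=(|g|-s_{ij}g)(v_i+hu,v_j+hu').
\]
Let $\hat p_j=Y_{j0}^2-1/n$ and $\hat q_j=Y_{j1}^2-1/n$. The moments of $D$ and Lemma \ref{lem:gauss} give
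\[
4\widehat A_0-2=2\sum_{i,j}s_{ij}\hat p_i\hat q_j+W,\qquad
W=\sum_{i\ne j}\iint R_{ij}(u,u')D_i(u)D_j(u')\,du\,du'.
\]
The $2k$ variables $\hat p_j,\hat q_j$ are independent and unbiased for $p_j,q_j$. So the first term has mean $4A-2$. Their Gaussian representation gives
\[
\nu:=\sum_j\Var\hat p_j=\sum_j\Var\hat q_j=\frac4n+\frac{2k}{n^2}\lesssim\frac1n+\eps^4.
\]
Expand $\sum s_{ij}\hat p_i\hat q_j$ in the centred variables. The nonconstant terms are uncorrelated and have coefficients of absolute value at most $1$, so the variance is at most $2\nu+\nu^2$. The first term thus contributes $O(n^{-1/2}+\eps^2)$ to the error. Since $\eps^2\le2\tau\eps$, it remains to prove $\E|W|\lesssim\tau\eps$.

\medskip\noindent\emph{Step 2: the remainder.}
Put $L_{ij}=L\big((\eta_i-\eta_j)/\max\{\delta_i,\delta_j\}\big)$. Then
\begin{equation}\label{eq:Rlip}
|R_{ij}(u,u')-R_{ij}(0,u')|\lesssim ha_ia_j^2L_{ij}\br u^4\br{u'}^4.
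\end{equation}
To see this, suppose first that $|\eta_i-\eta_j|>\delta_i\br u+\delta_j\br{u'}$. By Lemma \ref{lem:perturb} the perturbations preserve the order of the two posteriors, so both terms on the left vanish by \eqref{eq:g}. Otherwise $1\le9L_{ij}\br u^2\br{u'}^2$. The map $z\mapsto|z|-s_{ij}z$ is $2$-Lipschitz, and by Lemma \ref{lem:perturb} the two values of $g$ differ by at most $2ha_ia_j^2\br u^2\br{u'}^2$. This proves \eqref{eq:Rlip}.

Also $R_{ij}(0,0)=0$ and $R_{ij}(u,u')=R_{ji}(u',u)$. Two applications of \eqref{eq:Rlip} give
\[
|R_{ij}(u,u')|\lesssim ha_ia_j(a_i+a_j)L_{ij}\br u^4\br{u'}^4.
\]

\medskip\noindent\emph{Step 3: the mean of $W$.}
For $i\ne j$, $\E D_i(u)D_j(u')=K(u)K(u')$. Arrange each pair so that $a_j\ge a_i$, in which case $\max\{\delta_i,\delta_j\}=\delta_i$. By \eqref{eq:mass1} and \eqref{eq:asum},
\[
|\E W|\lesssim h\sum_ia_i\sum_{j:\,a_j\ge a_i}a_j^2L\Big(\frac{\eta_j-\eta_i}{\delta_i}\Big)
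\lesssim\tau\sum_i\Big(ha_i+\frac{h^2}{\eps}\Big)\lesssim\tau\eps.
\]

\medskip\noindent\emph{Step 4: the variance of $W$.}
Let $W^{(i)}$ be obtained by replacing $D_i$ with an independent copy $D_i'$. Since $\int(D_i-D_i')=0$,
\[
W-W^{(i)}=2\sum_{j\ne i}\iint\big[R_{ij}(u,u')-R_{ij}(0,u')\big](D_i-D_i')(u)D_j(u')\,du\,du'.
\]
Minkowski's inequality, independence, \eqref{eq:Rlip} and Lemma \ref{lem:gauss} bound its $L^2$ norm by $O(k^{1/6}ha_i\sum_ja_j^2L_{ij})$. Now
\[
L_{ij}\le L\big((\eta_j-\eta_i)/\delta_i\big)+L\big((\eta_j-\eta_i)/\delta_j\big),
\]
so Lemma \ref{lem:mass} gives $\sum_ja_j^2L_{ij}\lesssim\tau^{2/3}+\tau\delta_i/\eps$. Therefore
\[
\|W-W^{(i)}\|_2\lesssim k^{1/6}h\big(a_i\tau^{2/3}+\tau k^{-1/2}\big).
\]
The Efron--Stein inequality $\Var W\le\frac12\sum_i\|W-W^{(i)}\|_2^2$, with \eqref{eq:asum} and \eqref{eq:slack}, yields
\[
\sqrt{\Var W}\lesssim k^{1/6}h\,\tau^{2/3}\le\tau\eps.
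\]
This proves the bound for the AUC.

\medskip\noindent\emph{Step 5: the bias of $\widehat H$.}
Fix $t\in[0,1]$. For $x=v_j+hu$, write
\[
\ell_t(x)_+=\one\{\eta_j>t\}\ell_t(x)+r_j(u).
\]
The first term is a polynomial in $u$, and its integral against $K$ is $\ell_t(v_j)_+$. By \eqref{eq:ell}, $r_j(u)$ vanishes unless $t$ lies between $\eta_j$ and $\eta(x)$, and $|r_j(u)|\le|\ell_t(x)-\ell_t(v_j)|$. Lemma \ref{lem:perturb} gives $|r_j(u)|\lesssim ha_jL((\eta_j-t)/\delta_j)\br u^4$. By the Cauchy--Schwarz inequality, $L^2\le L$ and \eqref{eq:mass2},
\[
|\E\widehat H(t)-H(t)|\lesssim h\sum_ja_jL\Big(\frac{\eta_j-t}{\delta_j}\Big)\lesssim h\sqrt k\,\tau^{1/3}=\tau^{1/3}\eps.
\]

\medskip\noindent\emph{Step 6: the fluctuation of $\widehat H$.}
The function $t\mapsto\ell_t(v_j+hu)_+-\ell_t(v_j)_+$ is continuous on $[0,1]$, has at most three linear pieces, and vanishes at $1$. It is bounded in absolute value by $2ha_j\br u^2$. Hence its integral against $D_j$ has total variation at most $12ha_jM_j$. These integrals are independent and sum to $\widehat H-H$. Lemma \ref{lem:max} in the Appendix and \eqref{eq:slack} give
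\[
\E\|\widehat H-\E\widehat H\|_\infty\lesssim hk^{1/12}\le\tau^{1/3}\eps.
\]

\medskip\noindent\emph{Step 7: the linear program.}
Divide each mass $2w_j$ between the grid points adjacent to $\eta_j$, preserving its mean. This gives a feasible $\omega^*$ for which $H_{\omega^*}=H$ on the grid. The minimiser $\omega$ therefore satisfies $|H_\omega-H|\le2\|\widehat H-H\|_\infty$ on the grid. Both $H_\omega=H_{\widehat{\mathcal C}}$ and $H$ have slopes in $[-2,0]$, so \eqref{eq:levy} gives
\[
d(\widehat{\mathcal C},\mathcal C)\le2\|\widehat H-H\|_\infty+1/N.
\]
Steps 5 and 6 and \eqref{eq:slack} complete the proof.
\end{proof}

\section{Optimality of the Rates}
\label{sec:lower}

This section proves Theorem \ref{thm:main}(b). Exchanging the classes leaves $A$, $B(1/2)$ and $\tau$ unchanged, so assume $n=n_1$. In each construction $p$ is fixed and may be revealed to the estimator. Since $B(1/2)=1/2-H(1/2)$, it is enough to consider $A$ and $H(1/2)$. The constant $C_0$ is a large integer, chosen last.

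\subsection{The parametric term}
\label{sec:linear}

Let $z_1,\dots,z_k$ be equally spaced from $-1$ to $1$. For $0\le\alpha\le1/2$, consider
\begin{equation}\label{eq:linear}
p_j=1/k,\qquad q_j=(1+\alpha z_j)/k.
\end{equation}
The weights are at most $2/k$, and consecutive posteriors differ by at least a constant times $\alpha/k$. So, for $\alpha>0$ and a universal $C_1$,
\begin{equation}\label{eq:lineartau}
\tau\le C_1(\eps/\alpha+1/k).
\end{equation}
If $C_0\ge5C_1$, these populations belong to $\mathcal P_\kappa$ whenever $\alpha\ge1/4$.

Both $A$ and $H(1/2)$ are affine in $\alpha$. Their slopes are $(k+1)/(6k)\ge1/6$ and $\sum_j|z_j|/(4k)\ge1/12$. Take $\alpha=1/2$ and $\alpha'=1/2-1/(4\sqrt n)$. The chi-square divergence between the two vectors $q$ is at most $2(\alpha-\alpha')^2=1/(8n)$. The two datasets thus have Kullback--Leibler divergence at most $1/8$, and total variation distance at most $1/4$. Le Cam's two-point argument gives a lower bound of order $n^{-1/2}$ for both quantities.

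\subsection{Two priors that the data cannot distinguish}

Let $\varphi_0$ be the probability density proportional to $(\sin(u/20)/(u/20))^{10}$, and let
\[
\varphi_1(u)=\varphi_0(u)(1+\cos u).
\]
The characteristic function $F$ of $\varphi_0$ is a multiple of the tenfold convolution of $\one_{[-1/20,1/20]}$. It is nonnegative and vanishes for $|\zeta|\ge1/2$. The Fourier transform of $\varphi_1$ is $F+F_*$, where $F_*(\zeta)=\frac12(F(\zeta-1)+F(\zeta+1))$ vanishes for $|\zeta|\le1/2$. Hence $\varphi_0$ and $\varphi_1$ are even probability densities with the same second moment. Both are $O(\br u^{-10})$, so their sixth moments are finite.

For $e=0,1$, write $\E_e$ for expectation when $U,U',U_1,U_2,\dots$ are independent with density $\varphi_e$. The identity $|z|=\pi^{-1}\int_\R(1-\cos\zeta z)\zeta^{-2}d\zeta$ and $FF_*=0$ give
\begin{align*}
\gamma_1&:=\E_0|U|-\E_1|U|=\frac1\pi\int\frac{F_*(\zeta)}{\zeta^2}\,d\zeta>0,\\
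\gamma_2&:=\E_0|U-U'|-\E_1|U-U'|=\frac1\pi\int\frac{F_*(\zeta)^2}{\zeta^2}\,d\zeta>0.
\end{align*}

\begin{lemma}\label{lem:tv}
For $b\in\R$ and $\rho>0$, the mixtures of $\Poi((b+\rho U)^2)$ under $\varphi_0$ and $\varphi_1$ have total variation distance $O(\exp(-1/(32\rho^2)))$.
\end{lemma}

\begin{proof}
For a set $I$ of nonnegative integers, let $f(z)=\sum_{l\in I}\exp(-z^2)z^{2l}/l!$. This is an entire function with $|f(x+\mathrm iy)|\le\exp(2y^2)$. The two probabilities of $I$ differ by the real part of
\[
\int_\R f(b+\rho u)\varphi_0(u)\exp(\mathrm iu)\,du.
\]
The function $\varphi_0$ is also entire, and $|\varphi_0(x+\mathrm iy)|\lesssim\exp(|y|/2)\br x^{-10}$. Moving the contour to $\R+\mathrm iy$, with $y>0$, bounds the integral by $O(\exp(2\rho^2y^2-y/2))$. Take $y=1/(8\rho^2)$.
\end{proof}

Both remaining constructions have the following form, with $\eps<1$. Fix $p$ and numbers $b_j\in[0.7,2]$ with $\sum_jp_jb_j^2\ge1$. Some $k_1\ge k/2$ buckets are called \emph{active}. Each of them has $p_j=m/k_1$, where $0<m\le1$. Put
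\begin{equation}\label{eq:prior}
\theta=\frac{\eps}{120\sqrt m},\qquad x_j=b_j+\theta U_j\one\{j\text{ active}\},\qquad
T=\sum_jp_jx_j^2,\qquad q_j=\frac{p_jx_j^2}{T}.
\end{equation}
This defines two priors on populations. The mean $\bar T=\E_eT$ does not depend on $e$. For $\theta$ below a universal constant,
\begin{equation}\label{eq:T}
1\le\bar T\le5,\qquad\Var x_j^2\lesssim\theta^2,\qquad\Var T\lesssim m^2\theta^2/k.
\end{equation}

\begin{lemma}\label{lem:reduction}
There is a universal $c_*>0$ with the following property. Suppose that $\theta\le c_*$, $k\ge1/c_*$ and, under both priors,
\begin{equation}\label{eq:spread}
\eps^2+\frac m{\sqrt k}+\sup_{|I|=\eps}\sum_jp_j\Prob_e(x_j\in I)\le c_*\kappa,
\end{equation}
where $I$ ranges over intervals. Let $\Phi$ be a real function of the population. Suppose that numbers $c_0,c_1$, with $\Delta=|c_0-c_1|>0$, satisfy $\E_e|\Phi-c_e|\le\Delta/200$ for $e=0,1$. Then every estimator of $\Phi$ has worst-case mean absolute error at least $\Delta/12$ over $\mathcal P_\kappa$.
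\end{lemma}

\begin{proof}
Let $\Omega=\{1/2\le T\le6\}$. By \eqref{eq:T}, $\Prob_e(\Omega^c)\le0.02$ when $c_*$ is small.

On $\Omega$ one has $w_j\le p_j(1+x_j^2)$ and $\eta_j=x_j^2/(T+x_j^2)$. A bucket with $x_j\notin[1/2,3]$ is active and has $\theta|U_j|\ge1/5$, so that $1+x_j^2\lesssim\theta^2U_j^2$. The expected total weight of these buckets on $\Omega$ is $O(m\theta^2)=O(\eps^2)$. On $[1/2,3]$, the derivative of $x\mapsto x^2/(T+x^2)$ is at least $1/450$. For the other buckets, therefore, $w_j\le10p_j$, and the condition $|\eta_j-t|\le\eps$ confines $x_j$ to an interval of length $O(\eps)$. Their contribution to $\tau$ is at most a constant times
\[
\sup_{|I|=\eps}\sum_jp_j\one\{x_j\in I\}.
\]
Apply Lemma \ref{lem:max} to the functions $p_j\one\{x_j>t\}$ of the active buckets. It shows that the expectation of this supremum exceeds the supremum of the expectations by $O(m/\sqrt k)$. Hence \eqref{eq:spread} gives $\E_e[\tau\one_\Omega]\lesssim c_*\kappa$. For small $c_*$, Markov's inequality gives $\Prob_e(\Omega\cap\{\tau>\kappa\})\le0.02$.

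Now observe, given the $x_j$, independent Poisson counts with means $100np_jx_j^2$. Under each prior these counts are independent. Lemma \ref{lem:tv} applies to every active bucket with
\[
\rho^2=100np_j\theta^2\le\frac1{72\log k}.
\]
The two laws of the count vector thus have total variation distance $O(k^{-5/4})$, which is at most $0.1$ for small $c_*$.

Given the $x_j$, listing the counted observations in random order produces $\Poi(100nT)$ independent draws from $q$. On $\Omega$, by Chebyshev's inequality, there are fewer than $n$ of them with probability at most $0.03$. Take an estimator with worst-case risk $\mathcal R$ over $\mathcal P_\kappa$. Apply it to the first $n$ draws and to $n_0$ simulated draws from $p$, and select the prior whose $c_e$ is nearer to the result. Select arbitrarily if there are too few draws. Since $\Prob_e(|\Phi-c_e|\ge\Delta/4)\le0.02$, this test errs with probability at most $0.1+4\mathcal R/\Delta$ under each prior. The two error probabilities of any test sum to at least $0.9$. Hence $\mathcal R\ge\Delta/12$.
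\end{proof}

\subsection{Lower bound for the maximal AUC}
\label{sec:lowauc}

Assume $\kappa\ge C_0\max\{\eps,1/k\}$. If $\kappa<C_0/\sqrt k$, then $\kappa\eps\le C_0/\sqrt{n\log k}$, and Section \ref{sec:linear} suffices. So assume also $\kappa\ge C_0/\sqrt k$.

Let $S,\Lambda\ge1$ be large universal constants, chosen before $C_0$. Take $p$ uniform and all buckets active, so that $m=1$ and $\theta=\eps/120$. Divide the buckets as evenly as possible into $J=\lceil\Lambda/\kappa\rceil$ groups, numbered $0,\dots,J-1$. In group $l$, set $b_j=1+lS\theta$. For large $C_0$ one has $JS\theta\le1$ and $k/J\ge4$. Thus $b_j\in[1,2]$, and the group sizes lie between $k/(2J)$ and $2k/J$.

Since $\sum_l\varphi_e(u-lS)\lesssim1$ uniformly in $u$ and $S\ge1$, every interval $I$ of length $\eps$ satisfies
\[
\sum_jp_j\Prob_e(x_j\in I)\le\frac2{J\theta}\int_I\sum_l\varphi_e\Big(\frac{x-1}\theta-lS\Big)dx\lesssim\frac1J\le\frac\kappa\Lambda.
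\]
So \eqref{eq:spread} holds when $\Lambda$ and $C_0$ are large.

By \eqref{eq:auc},
\[
A=\frac12+\frac G{4T},\qquad G=\frac1{k^2}\sum_{i\ne j}|x_i^2-x_j^2|.
\]
Set $c_e=1/2+\E_eG/(4\bar T)$. Replacing $x_i$ with $x_i'$ changes $G$ by at most $2|x_i^2-x_i'^2|/k$, so the Efron--Stein inequality gives $\Var G\lesssim\theta^2/k$. As $0\le G\le2T$ and $\bar T\ge1$,
\begin{equation}\label{eq:conc}
\E_e|A-c_e|\le\tfrac12\E_e|T-\bar T|+\tfrac14\E_e|G-\E_eG|\lesssim\frac\theta{\sqrt k}\le\frac{\theta\kappa}{C_0}.
\end{equation}

It remains to separate $c_0$ and $c_1$. For distinct buckets in the same group, with centre $b$,
\[
|x_i^2-x_j^2|=2b\theta|U_i-U_j|+O\big(\theta^2(U_i^2+U_j^2)\big).
\]
For small $\theta$, its expectation under prior 0 exceeds that under prior 1 by at least $\gamma_2\theta$. There are at least $k^2/(8J)$ such ordered pairs.

If $i$ is in group $l$ and $j$ is in group $l'<l$, write
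\[
|x_i^2-x_j^2|=x_i^2-x_j^2+2(x_j^2-x_i^2)_+.
\]
The polynomial part has the same expectation under both priors. With $V=4|U_i|+4|U_j|+U_j^2$,
\[
(x_j^2-x_i^2)_+\le\theta\big(V-(l-l')S\big)_+\le\frac{\theta V^3}{(l-l')^2S^2},
\]
and $\E_eV^3\lesssim1$. For each value of $l-l'$ there are $O(k^2/J)$ such pairs. Altogether,
\[
\E_0G-\E_1G\ge\frac{\gamma_2\theta}{8J}-O\Big(\frac\theta{JS^2}\Big)\ge\frac{\gamma_2\theta}{16J}
\]
for large $S$. Thus $\Delta\gtrsim\theta\kappa/\Lambda$. For large $C_0$, \eqref{eq:conc} is at most $\Delta/200$, and Lemma \ref{lem:reduction} gives a lower bound of order $\kappa\eps$.

\subsection{Lower bound for the Bayes error and the curve}
\label{sec:lowcurve}

Assume again $\kappa\ge C_0\max\{\eps,1/k\}$. Let $m=(\kappa/\Lambda)^{2/3}$, where $8\le\Lambda\le C_0$. Then
\[
m\le1/4,\qquad m^{3/2}\ge\max\{\eps,1/k\},\qquad\theta\le\eps^{2/3}\le C_0^{-2/3}.
\]
Take $k_1=\lceil k/2\rceil$ active buckets, all with $b_j=1$. The other buckets share the $p$-mass $1-m$ equally, and their values $b_j^2$ are equally spaced from $1/2$ to $3/2$. Hence $\sum_jp_jb_j^2=1$.

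An interval of length $\eps$ receives $p$-mass $O(\eps+1/k)$ from the inactive buckets. It receives expected $p$-mass $O(m\eps/\theta)=O(m^{3/2})$ from the active ones. Also $m/\sqrt k\le m^{3/2}$, because $m\ge1/k$. So the left side of \eqref{eq:spread} is $O(m^{3/2})=O(\kappa/\Lambda)$, and \eqref{eq:spread} holds for large $\Lambda$.

Put $G=\sum_jp_j(x_j^2-1)_+$ and $c_e=\E_eG/2$. Then $|2H(1/2)-G|\le|T-1|$, $\bar T-1=O(m\theta^2)$, and $\Var G\lesssim m^2\theta^2/k$. With \eqref{eq:T}, this gives
\[
\E_e|H(1/2)-c_e|\lesssim m\theta\big(k^{-1/2}+\theta\big).
\]
For an active bucket, symmetry gives $\E_e(x_j^2-1)_+=\theta\,\E_e|U|+O(\theta^2)$. Therefore $\Delta=\frac12m\theta(\gamma_1+O(\theta))$. For large $C_0$, Lemma \ref{lem:reduction} applies and gives a lower bound of order
\[
m\theta=\frac{\eps}{120}\Big(\frac\kappa\Lambda\Big)^{1/3}.
\]

\subsection{The remaining parameters}

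Only the case $\kappa=1<C_0\max\{\eps,1/k\}$ is left. Now that $C_0$ is fixed, Section \ref{sec:linear} suffices if $k<C_0$ or $n<C_0^3$, since then $\eps\lesssim n^{-1/2}$.

Otherwise $\eps>1/C_0$. Let $k'$ be the largest integer in $[C_0,k]$ with $k'/(n\log k')\le C_0^{-2}$. It exists and is smaller than $k$. By maximality, $k'/(n\log k')>C_0^{-2}/2$. Apply Sections \ref{sec:lowauc} and \ref{sec:lowcurve}, with $\kappa=1$, to populations supported on $k'$ buckets. They give a positive constant lower bound for both quantities. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Comparison with the ILD Algorithm}
\label{sec:comparison}

Table \ref{tab} shows the two ends of Theorem \ref{thm:main}. In the second row, the AUC can be estimated at the rate $n^{-1/2}$ exactly when $k/\log k\lesssim\sqrt n$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Populations & Maximal AUC & ROC curve, Bayes error\\
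\midrule
All ($\kappa=1$) & $\sqrt{\dfrac k{n\log k}}$ & $\sqrt{\dfrac k{n\log k}}$\\[3ex]
Well spread ($\kappa=C_0\eps$) & $\dfrac k{n\log k}+\dfrac1{\sqrt n}$ & $\Big(\dfrac k{n\log k}\Big)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for $1/k\le\eps\le1/C_0$. Algorithm \ref{algo} attains all four.}
\label{tab}
\end{table}

The optimism of the ILD algorithm can be bounded from below on the same classes.

\begin{theorem}\label{thm:ild}
Let $\beta=\min\{1,\sqrt{k/n}\}$. If $C_0$ is large enough and $\kappa$ satisfies \eqref{eq:adm}, then some population in $\mathcal P_\kappa$ has
\[
\E A^{\rm ILD}-A\gtrsim\min\{\beta,\ \kappa\beta^2/\eps\}.
\]
\end{theorem}

\begin{proof}
Assume $n=n_1$. Use \eqref{eq:linear} with $\alpha=0$ if $\kappa=1$, and with $\alpha=2C_1\eps/\kappa\le1/2$ otherwise. By \eqref{eq:lineartau}, the population lies in $\mathcal P_\kappa$. Jensen's inequality, applied first to $\bar p$ and then to $\bar q$, gives
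\begin{equation}\label{eq:jensen}
\E|\bar p_i\bar q_j-\bar p_j\bar q_i|-|p_iq_j-p_jq_i|\ge\frac{\E|\bar q_i-\bar q_j|-|q_i-q_j|}{k}\ge0.
\end{equation}
For $i\ne j$, the variable $Z=n(\bar q_i-\bar q_j-q_i+q_j)$ is a sum of $n$ independent centred variables bounded by $2$. Its variance is $\sigma^2=n(q_i+q_j-(q_i-q_j)^2)\ge n/(2k)$, and $\E Z^4\le3\sigma^4+4\sigma^2$. By H\"older's inequality,
\[
\E|Z|\ge\frac{\sigma^3}{(\E Z^4)^{1/2}}\ge\frac{3c'n\beta}{k}
\]
for a universal $c'>0$. So the left side of \eqref{eq:jensen} is at least $c'\beta/k^2$ whenever $i\ne j$ and $\alpha|z_i-z_j|\le c'\beta$.

If $\alpha=0$, this covers all pairs. Otherwise it covers the pairs with
\[
1\le|i-j|\le\frac{c'\beta\kappa(k-1)}{4C_1\eps}.
\]
The right side is at least $1$ for large $C_0$, because $\beta\ge\eps/2$ and $\kappa k\ge C_0$. The number of these pairs is thus at least a constant times $k^2\min\{1,\kappa\beta/\eps\}$. Summing in \eqref{eq:auc} proves the claim.
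\end{proof}

For $n\ge k\ge3$, the bound in Theorem \ref{thm:ild} equals
\[
\kappa\eps\cdot\min\big\{\sqrt{\log k}/\kappa,\ \log k\big\}.
\]
Whenever $\kappa\eps\ge n^{-1/2}$, the worst-case error of the ILD algorithm therefore exceeds the minimax error by at least a constant times the second factor.

The difference is most visible when $k/\log k\ll n_0=n_1\ll k$. If $p=q$ is uniform, the expected fraction of class 1 observations that share a bucket with a class 0 observation is at most $n/k$. The dataset is almost perfect in the sense of \cite{ild}, and $\E A^{\rm ILD}\to1$ although $A=1/2$. In the same range, Algorithm \ref{algo} is consistent for both the AUC and the curve, uniformly over all populations.

\section{Conclusions}
\label{sec:concl}

Theorem \ref{thm:main} extends the ILD Theorem from a dataset to the population behind it, with errors that are optimal up to universal constants. In particular:
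\begin{itemize}
\item the maximal AUC and the optimal ROC curve can be estimated consistently, uniformly over all populations, if and only if $n\log k/k\to\infty$;
\item the rates depend only on the smaller class, and more data from the larger class cannot improve them;
\item a small tie index helps the AUC much more than it helps the Bayes error, and this gain requires no prior knowledge of the index.
\end{itemize}

The results concern rates. The constants in the proofs are large, and no numerical study has been made. The algorithm also uses the number of buckets, so continuous features must be discretised first. Sharp constants, and confidence intervals whose length adapts to the tie index, are left open.

\appendix
\section{A Maximal Inequality}

The following is a standard consequence of symmetrisation.

\begin{lemma}\label{lem:max}
Let $\mu_1,\dots,\mu_k$ be independent random finite signed measures on $\R$, with square-integrable total variations $V_j$. Put $Z_j(t)=\mu_j((t,\infty))$. Then
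\[
\E\sup_t\Big|\sum_j\big(Z_j(t)-\E Z_j(t)\big)\Big|\le4\Big(\sum_j\E V_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By symmetrisation, the left side is at most $2\E\sup_t|\sum_j\sigma_jZ_j(t)|$, with independent uniform signs $\sigma_j$. Condition on the measures and discard those that vanish. Draw independent points $S_j$ from $|\mu_j|/V_j$, and let $\iota_j\in\{-1,1\}$ be the value of $d\mu_j/d|\mu_j|$ at $S_j$. Then $Z_j(t)$ is the conditional mean of $V_j\iota_j\one\{S_j>t\}$. By Jensen's inequality, it suffices to bound
\[
2\E\sup_t\Big|\sum_j\sigma_jV_j\iota_j\one\{S_j>t\}\Big|.
\]
Given everything except the signs $\sigma_j$, these sums are partial sums in decreasing order of $S_j$. Doob's $L^2$ inequality bounds their expected maximum absolute value by $2(\sum_jV_j^2)^{1/2}$. A final application of Jensen's inequality proves the lemma.
\end{proof}

\begin{thebibliography}{99}

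\bibitem{ild} U. Michelucci, M. Sperti, D. Piga, F. Venturini, M. A. Deriu, A model-agnostic algorithm for Bayes error determination in binary classification, arXiv:2107.11609 (2021).

\bibitem{jing} F. Jing, Z.-K. Zhang, Y.-C. Zhang, Q. Zhang, Data organization limits the predictability of binary classification, arXiv:2401.17036 (2024).

\bibitem{vv} G. Valiant, P. Valiant, Estimating the unseen: improved estimators for entropy and other properties, Journal of the ACM 64 (2017), Article 37.

\bibitem{jhw} J. Jiao, Y. Han, T. Weissman, Minimax estimation of the $L_1$ distance, IEEE Transactions on Information Theory 64 (2018); arXiv:1705.00807.

\bibitem{jhfw} J. Jiao, Y. Han, I. Fischer-Hwang, T. Weissman, Estimating the fundamental limits is easier than achieving the fundamental limits, arXiv:1707.01203 (2017).

\bibitem{hk} B. Hajek, X. Kang, Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations, IEEE International Symposium on Information Theory (2022).

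\bibitem{ushio} R. Ushio, T. Ishida, M. Sugiyama, Bayes-optimal BER and AUC: estimation and evaluation of estimators, arXiv:2609.02304 (2026).

\bibitem{liu} S. Liu, Estimating the arc length of the optimal ROC curve and lower bounding the maximal AUC, arXiv:2110.09651 (2021).

\bibitem{clv} S. Cl\'emen\c con, G. Lugosi, N. Vayatis, Ranking and empirical minimization of U-statistics, Annals of Statistics 36 (2008).

\bibitem{cr} S. Cl\'emen\c con, S. Robbiano, Minimax learning rates for bipartite ranking and plug-in rules, International Conference on Machine Learning (2011).

\bibitem{jkb} N. L. Johnson, S. Kotz, N. Balakrishnan, Continuous Univariate Distributions, Vol.~2, 2nd ed., Wiley (1995), Chapter 29.

\bibitem{sc} L. A. Stefanski, R. J. Carroll, Deconvoluting kernel density estimators, Statistics 21 (1990).

\bibitem{lns} O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999).

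\bibitem{cl} T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Annals of Statistics 39 (2011).

\bibitem{wy} Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Transactions on Information Theory 62 (2016).

\bibitem{fan} J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, Annals of Statistics 19 (1991).

\end{thebibliography}

\end{document}
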